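# Stochastic Optimization with Constraints: The Gradient Cost of the Instance-Dependent Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khamaru (2024) measures the error of constrained, smooth, strongly convex stochastic optimization against a benchmark $r(n)$: the mean squared displacement of the solution when the objective is tilted by the gradient noise of $n$ samples. That paper reaches $r(N/\log N)$ in one pass over $N$ samples, up to $N^{-2}$ times the initial squared error, and asks whether the logarithm can be removed.

We determine the best dimension-free guarantees of this form for methods that access the sample losses through values and gradients. For condition number $\kappa\ge2$, $n\ge128\kappa^2$ and $\varepsilon\le1/100$, reaching $O(r(n))$ plus $\varepsilon$ times the initial squared error takes
$$\Theta\Big(n+\frac{n\log(1/\varepsilon)}{\log(n/\kappa^2)}\Big)$$
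gradient evaluations. A one-pass method needs this many samples, even with many gradients per sample. Hence, in one pass, the logarithm is necessary when $N\asymp\kappa^2\log N$, and it can be replaced by a constant when $N\ge\kappa^{2+\Omega(1)}$. We also construct well-conditioned problems in $\ell_2$, not depending on $N$, on which the M-estimator has error $e^{-\Omega(N)}$. On these, the best rate for a one-pass method with at most $e^{\sqrt N}$ queries per sample is $e^{-\Theta(\sqrt{N\log N})}$.

## 1 Introduction

This paper concerns the limits of gradient methods for the problem
$$\min_{x\in\mathcal X}\ f(x):=\mathbb E_{z\sim\mathbb P_0}f(x,z).\tag{1}$$
The set $\mathcal X$ is closed and convex, $f$ is $\mu$-strongly convex, and every sample loss has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and denote the solution by $x^\star$.

### 1.1 M-estimators and stochastic approximation

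The M-estimator minimizes the empirical loss over $\mathcal X$ and may return to each sample many times. Stochastic approximation reads each sample once. Under regularity conditions, both can attain the local asymptotic minimax bound for (1), by the results of Duchi and Ruan [6] and Davis, Drusvyatskiy and Jiang [5]. Constraints can also make the error decay much faster than $1/N$. At a sharp minimum, the M-estimator can be exact outside an exponentially unlikely event [15]. Yang and Yuan [18] relate local minimax rates to constraint geometry for linear objectives.

### 1.2 Non-asymptotic upper bounds

Without constraints, finite-sample instance-dependent guarantees for one-pass methods were proved by Frostig et al. [8], Li et al. [13], and Jiang and Pananjady [10]. The last paper also gives finite-sample statistical lower bounds.

For general convex constraints, Khamaru [12] introduced the benchmark $r(n)$ recalled in Section 2 and analyzed a variance-reduced proximal gradient method, VRPG, built on [11, 17]. Theorem 1 of [12] states that if $N/\log N\ge1920\kappa^2$, then VRPG started at $\bar x_1$ satisfies
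$$\mathbb E\|\hat x-x^\star\|^2\le 7\,r(N/\log N)+N^{-2}\|\bar x_1-x^\star\|^2.\tag{2}$$
The goal set in [12] is $r(N)$, and the removal of the logarithm is left open.

### 1.3 Lower bounds

Classical oracle lower bounds [14, 1] concern worst-case error and do not address (2). Foster et al. [7] separate oracle complexity from sample complexity for a different task, making the gradient small.

The closest results concern finite sums [2, 4, 16]. In particular, Hannah et al. [9] prove a lower bound of order $n\log(1/\varepsilon)/\log(n/\kappa)$ for oblivious linear iterative methods on sums of $n\gg\kappa$ convex functions. Our rate has the same shape. Their bound does not apply here, because a method for (1) may draw fresh samples and need not minimize any particular finite sum.

### 1.4 Contribution and organization

Theorem 1 is a black-box lower bound for randomized, adaptive methods with unlimited memory. In the worst case over dimensions, each reduction of the initialization term by a factor of order $\kappa^2/n$ costs another $n$ visits to samples. Theorem 2 shows that a retuning of VRPG matches this. Together they settle the question about the logarithm in (2) for one-pass gradient methods. Theorem 3 gives a nearly quadratic gap in sample size between the M-estimator and one-pass gradient methods, on fixed problems in $\ell_2$.

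The proof uses three familiar ideas: chains of hidden vectors [14, 16], biased-coin oracles indexed by a packing [1], and Arimoto's strong converse for channel coding [3]. The new ingredient is a loss whose gradients transmit many codewords simultaneously at the optimum, while a method approaching the optimum must decode them one after another.

Sections 2 and 3 define the benchmark and the model. Section 4 states the results, and Sections 5 and 6 prove them.

## 2 An instance-dependent benchmark

As in [12], we allow the objective $f+R$ for a convex penalty $R$. Problem (1) is the case where $R$ is the indicator of $\mathcal X$. For iid samples $z_1,\dots,z_n$, define
$$x_n^\star=\arg\min_x\Big\{f(x)+\Big\langle x,\frac1n\sum_{s=1}^n\nabla f(x^\star,z_s)-\nabla f(x^\star)\Big\rangle+R(x)\Big\},\qquad r(n)=\mathbb E\|x_n^\star-x^\star\|^2 .$$
In the notation of [12], $r(n)=\delta^2(n)/n$. We study the following question.

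> How much access to the data is needed to guarantee
> $$\mathbb E\|\hat x-x^\star\|^2\le A\,r(n)+\varepsilon\,\|\bar x_1-x^\star\|^2\ ?\tag{3}$$

We keep $n$ separate from $A$ because $r$ can drop abruptly. A logarithmic loss in its argument need not be a logarithmic loss in its value.

## 3 Problem setup

### Assumptions

We use the assumptions of [12].

- **A1.** The function $f$ is $\mu$-strongly convex and $L$-smooth.
- **A2.** The penalty $R$ is known, proper, convex and lower semicontinuous.
- **A3.** For every $z$, the gradient $\nabla f(\cdot,z)$ is $L$-Lipschitz.

### Methods

Let $z_1,z_2,\dots$ be iid. A **$(T,q)$-method** knows $R,\mu,L$ and $\bar x_1$, makes at most $T$ *visits*, and outputs a point $\hat x$. In a visit it picks an index $s$, new or old, and queries the value and gradient of $f(\cdot,z_s)$ at up to $q$ points, feasible or not. It has no other access to the samples. Its choices are arbitrary measurable functions of a random seed and the earlier answers, defined for all possible answers.

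A one-pass method on $N$ samples has $T=N$, and $k$ passes give $T=kN$. Any method using $T$ gradient evaluations is a $(T,1)$-method.

We say that (3) is *attainable* with budget $(T,q)$ if, in every dimension, some $(T,q)$-method satisfies it on all instances obeying A1–A3 with the given $\mu,L$. Thus the parameters are dimension-free, as they are in (2). Below, $c$ and $C$ denote positive universal constants, and subscripts indicate dependence on a parameter.

## 4 Main results

### 4.1 The lower bound

**Theorem 1.** Let $\eta,\omega\in(0,1)$ and $\zeta>0$, and put $c_\eta=(\eta/20)^{12}$. Let $p\ge0$ and $n,q,T\ge1$ be integers with
$$n\ge\max\{\zeta^2,5/\eta\},\qquad T\le(1-\eta)(p+1)n .$$
There is a polytope $\mathcal X\ni0$, in dimension at most $C_\eta(p+1)\log(10(p+1)qT/\omega)$, and a finite family of instances of (1) on $\mathcal X$, with $\bar x_1=0$ and $1\le\|x^\star\|^2\le5/4$, such that:

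(a) $\nabla^2f\equiv I$, and $\nabla f(\cdot,z)-\nabla f$ is $\zeta$-Lipschitz for every $z$. Hence A1–A3 hold with $\mu=1$ and $L=1+\zeta$.

(b) $r(m)\le\omega$ for all $m\ge n$. Moreover, $p+1$ passes over $n$ samples, with one gradient per visit, find $x^\star$ exactly with probability at least $1-\omega$.

(c) Every $(T,q)$-method satisfies, on some instance of the family,
$$\mathbb E\|\hat x-x^\star\|^2\ge\frac1{25}\Big(\frac{c_\eta\zeta^2}{n}\Big)^p\|\bar x_1-x^\star\|^2 .$$

**No multiplier helps.** The bound in (c) does not depend on $\omega$. It is therefore a lower bound on $\varepsilon$ in (3) for every finite $A$. In particular, $\varepsilon=0$ is not attainable with any budget when $\kappa>1$ and $n\ge10$.

**The M-estimator succeeds on these instances.** If $\zeta<1$, every sample loss is strongly convex. Let $\hat f$ be the empirical loss of $m$ samples, and let $\Pi_{\mathcal X}$ denote projection. The map $x\mapsto\Pi_{\mathcal X}(x-\nabla\hat f(x))$ is $\zeta$-Lipschitz, fixes the M-estimator $\hat x^M$, and sends $x^\star$ to $x_m^\star$. Hence
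$$\|\hat x^M-x^\star\|\le(1-\zeta)^{-1}\|x_m^\star-x^\star\|.\tag{4}$$

### 4.2 A matching upper bound

We use the VRPG method of [12] with different tuning. In epoch $m=1,\dots,p$, let $g$ be the average of $\nabla f(\bar x_m,\cdot)$ over $n$ fresh samples. Set $x_0=\bar x_m$. For $k=0,\dots,K-1$, draw a fresh $z$ and set
$$x_{k+1}=\operatorname{prox}_{\lambda_kR}\big(x_k-\lambda_k[\nabla f(x_k,z)-\nabla f(\bar x_m,z)+g]\big),\qquad\lambda_k=\frac2{\mu(k+4\kappa^2)}.$$
Then put $\bar x_{m+1}=x_K$. This makes one pass over $p(n+K)$ samples, with at most two gradients per sample.

**Theorem 2.** Assume A1–A3 in a separable Hilbert space, and let $n\ge K\ge128\kappa^2$. Then
$$\mathbb E\|\bar x_{p+1}-x^\star\|^2\le8\,r(n)+2\Big(\frac{18\kappa^2}{K}\Big)^p\|\bar x_1-x^\star\|^2 .$$

**Corollary 1.** Let $\kappa\ge2$, $n\ge128\kappa^2$, $0<\varepsilon\le1/100$, $A\ge8$ and $q\ge1$. The least $T$ for which (3) is attainable with budget $(T,q)$ is, up to universal constants,
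$$n+\frac{n\log(1/\varepsilon)}{\log(n/\kappa^2)} .$$
For $q\ge2$, this is also the order of the optimal one-pass sample size.

**The exponent is exact.** Fix a non-integer $\tau>1$, and put $p=\lfloor\tau\rfloor$ and $T=\lfloor\tau n\rfloor$. Apply Theorem 1 with $\eta=1-\tau/(p+1)$ and $\zeta=\kappa-1$, and Theorem 2 with $K=\lfloor(\tau/p-1)n\rfloor$. For $\kappa\ge2$, $n\ge C_\tau\kappa^2$, $A\ge8$ and $q\ge2$, the best attainable remainder is
$$\varepsilon=\Theta_\tau\big((\kappa^2/n)^{\lfloor\tau\rfloor}\big).$$
For fixed $\kappa$, a one-pass remainder $O(N^{-2})$ is thus attainable when $n/N$ is a constant below $1/2$, and not when it is a constant above $1/2$.

### 4.3 The logarithm in the VRPG guarantee

**Corollary 2.** Let $\kappa,N\ge2$. Assume, as in (2), that $u:=N/(\kappa^2\log N)\ge1920$, and put $\ell=\log N/\log u$. There is a universal constant $C_0$ such that:

(a) One pass over at most $N$ samples attains (3) with $q=2$, $A=8$, $\varepsilon=N^{-2}$ and some $n\ge N/(15\ell)$.

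(b) For every $q\ge1$ and $\omega\in(0,1)$, there is a family of constrained instances obeying A1–A3, in dimension $O(\ell\log(qN/\omega))$, with $1\le\|\bar x_1-x^\star\|^2\le5/4$ and
$$r(n)\le\omega\quad\text{for all }n\ge C_0N/\ell .$$
On this family, every $(N,q)$-method has worst-case mean squared error at least $N^{-1/2}/25$.

(c) If $\kappa\ge81$, then (b) also holds with $R\equiv0$, with the bound $r(n)\le C/\kappa^2$ in place of $r(n)\le\omega$, in dimension $O(\ell\log(qN))$.

The best possible argument of the benchmark in (2) is therefore $\Theta(N/\ell)$.

When $N\asymp\kappa^2\log N$, we have $\ell\asymp\log N$, so the argument $N/\log N$ cannot be increased by more than a constant factor. For $q$ and $1/\omega$ polynomial in $N$, dimension $O(\log^2N)$ suffices to show this. By (c), the obstruction in this regime persists without constraints: the benchmark is $O(\log N/N)$ while the error is $\Omega(N^{-1/2})$.

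When $N\ge\kappa^{2+\Omega(1)}$, we have $\ell=O(1)$, and the logarithm can be replaced by a constant.

### 4.4 A gap on fixed instances

The preceding instances depend on the sample size. In infinite dimension, one family works for all sample sizes.

**Theorem 3.** There is a compact convex set $\mathcal X\subset\ell_2$, a family of instances of (1) on $\mathcal X$, and a probability measure $\pi$ on the family, such that every sample loss is $\frac12$-strongly convex and $\frac32$-smooth, and:

(a) On every instance and for all $N$, both $r(N)$ and the mean squared error of the M-estimator are at most $Ce^{-cN}$.

(b) Let $\hat x_N$ be the outputs of any sequence of $(N,q_N)$-methods with $\bar x_1=0$ and $q_N\le e^{\sqrt N}$. For $\pi$-almost every instance and all sufficiently large $N$,
$$\mathbb E\|\hat x_N-x^\star\|^2\ge e^{-C\sqrt{N\log N}} .$$

(c) For large $N$, a one-pass $(N,2)$-method has mean squared error at most $e^{-c\sqrt{N\log N}}$ on every instance.

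On these problems, a one-pass gradient method needs $\Omega(n^2/\log n)$ samples to match the M-estimator on $n$ samples. This does not conflict with the asymptotic removal of logarithms sketched in [12], which relies on $\delta^2(N)$ having a positive limit.

## 5 Proof of Theorem 1

The proof has four steps: the construction, a bound on its benchmark, the cost of one level, and the cost of all levels together. We keep the parameters general so that Theorem 3 can use the same lemmas.

### 5.1 The construction

Fix $\alpha\in(0,1/20]$ and $\zeta>0$. The space is an orthogonal sum of finitely or countably many blocks $\mathbb R^{d_j}$, $j\ge1$. Each block has an integer parameter $n_j\ge\zeta^2$. Define
$$h_j=\frac{\alpha^2d_j}8,\qquad\beta_j=\frac\alpha2\sqrt{\frac{1+10\alpha}{n_j}},\qquad\rho_1=1,\qquad\rho_j=\frac{\alpha^6\zeta}{\sqrt{n_j}}\,\rho_{j-1}.$$
Then $\beta_j\le\alpha$, $\rho_j\le\alpha^6\rho_{j-1}$, $\sum_j\rho_j^2\le5/4$, and
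$$d_j\beta_j^2/2=(1+10\alpha)h_j/n_j.\tag{5}$$

**The constraint.** By Lemma 5(a) in the appendix, there is a code $\mathcal C_j\subset\{\pm d_j^{-1/2}\}^{d_j}$ of size $\lceil e^{h_j}\rceil$ whose distinct elements have inner products at most $\alpha$. Put
$$\mathcal X=\prod_j\rho_j\operatorname{conv}(\mathcal C_j\cup\{0\}).$$
Instances are indexed by $\theta\in\prod_j\mathcal C_j$, and $\pi$ is the product of the uniform measures. Define
$$x_\theta=(\rho_j\theta_j)_j,\qquad c_i=(\rho_1\theta_1,\dots,\rho_i\theta_i,0,\dots),\qquad B_i=\{x:\|x-c_i\|\le\rho_i/2\}.$$
Let $c_0=0$, and let $B_0$ be the whole space. For $i\ge1$, both $B_{i+1}$ and $x_\theta$ lie in the open ball of radius $\rho_i/4$ around $c_i$. In particular, the balls $B_i$ are nested.

**The samples.** For $0\le i<j$, put $\beta_{ij}=\alpha^{j-1-i}\beta_j$. Obtain $\sigma_{ij}$ from $\theta_j$ by flipping the sign of each coordinate with probability $(1-\beta_{ij})/2$, with all flips independent. Thus $\|\sigma_{ij}\|=1$ and $\mathbb E\sigma_{ij}=\beta_{ij}\theta_j$. A sample is $z=(\theta,(\sigma_{ij})_{i<j})$.

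For $i\ge0$, let $b^i$ be the vector with blocks
$$b^i_j=\frac{\rho_j}{\alpha\beta_{kj}}\,\sigma_{kj},\qquad k=\min\{i,j-1\}.$$
Let $b^\star$ have blocks $b^\star_j=b_j^{j-1}$. All these vectors have mean $x_\theta/\alpha$.

**The loss.** Fix a $C^2$ function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$, with $|\phi'|\le10$ and $|\phi''|\le200$. Quintic interpolation gives one. Set $\chi_i(x)=\phi(\|x-c_i\|^2/\rho_i^2)$ and
$$f(x,z)=\tfrac12\|x\|^2-\langle b^0,x\rangle-\sum_{i\ge1}\chi_i(x)\langle b^i-b^{i-1},x-c_i\rangle.\tag{6}$$
Moving into $B_i$ replaces $b^{i-1}$ by the less noisy $b^i$. Block $j$ reaches its lowest noise level only inside $B_{j-1}$.

**Lemma 1.** We have $f(x)=\frac12\|x\|^2-\langle x_\theta/\alpha,x\rangle$ and $\nabla f(x_\theta,z)=x_\theta-b^\star$. The map $\nabla f(\cdot,z)-\nabla f$ is $\zeta$-Lipschitz.

*Proof.* Fix $i\ge1$ and let $v=b^i-b^{i-1}$. Its blocks $j\le i$ vanish. For $j>i$, the bound $\beta_j\ge\alpha/(2\sqrt{n_j})$ gives
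$$\|b^i_j\|+\|b^{i-1}_j\|\le\frac{2\rho_j}{\alpha\,\alpha^{j-i}\beta_j}\le\frac{4\alpha^3\zeta\rho_{j-1}}{\alpha^{j-1-i}}\le4\alpha^3\zeta\rho_i\,\alpha^{5(j-1-i)}.$$
So all the $b^i$ have finite norm, and $\|v\|\le5\alpha^3\zeta\rho_i$. The series in (6) and its series of gradients therefore converge uniformly.

With $y=(x-c_i)/\rho_i$, the Hessian of the $i$-th summand is
$$\rho_i^{-1}\big[2\phi'\,(yv^\top+vy^\top)+\langle v,y\rangle(2\phi' I+4\phi''yy^\top)\big].$$
It vanishes unless $1/4\le\|y\|\le1/2$. On that shell its norm is at most $130\|v\|/\rho_i\le650\alpha^3\zeta\le\zeta$. The shells for different $i$ are disjoint. Hence every partial sum has a $\zeta$-Lipschitz gradient, and so does the limit.

Each summand has mean zero, which gives the formula for $f$. At $x_\theta$ we have $\chi_i=1$ and $\nabla\chi_i=0$ for all $i$, so the gradient series telescopes. ∎

### 5.2 The benchmark

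Let $\bar b$ be the average of $m$ independent copies of $b^\star$.

**Lemma 2.** Let $\gamma\in(0,1]$. Then $\Pi_{\gamma\mathcal X}(x_\theta/\alpha)=\gamma x_\theta$. If $m\ge n_j$, then block $j$ of $\Pi_{\gamma\mathcal X}(\bar b)$ equals $\gamma\rho_j\theta_j$, except with probability at most $2e^{-\alpha^2h_jm/n_j}$.

*Proof.* Write $\bar b_j=(\rho_j/\alpha)(\theta_j+w)$. The projection acts blockwise. Its block $j$ is $\gamma\rho_j\theta_j$ exactly when
$$\langle w,v\rangle-\langle w,\theta_j\rangle\le(1-\gamma\alpha)(1-\langle\theta_j,v\rangle)\quad\text{for all }v\in(\mathcal C_j\cup\{0\})\setminus\{\theta_j\}.$$
The right side is at least $1-2\alpha$. Taking $w=0$ proves the first claim.

For the second, it suffices that $-\langle w,\theta_j\rangle\le\alpha$ and that $\langle w,v\rangle\le1-3\alpha$ for every other codeword $v$. For a unit vector $v$, Hoeffding's inequality and (5) give
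$$\mathbb P(\langle w,v\rangle>t)\le e^{-t^2md_j\beta_j^2/2}=e^{-t^2(1+10\alpha)h_jm/n_j}.$$
Since $(1-3\alpha)^2(1+10\alpha)\ge1+\alpha$, the failure probability is at most
$$e^{-\alpha^2h_jm/n_j}+e^{h_j-(1+\alpha)h_jm/n_j}\le2e^{-\alpha^2h_jm/n_j}.\qquad∎$$

Lemmas 1 and 2 show that $x^\star=x_\theta$ and $x_m^\star=\Pi_{\mathcal X}(\bar b)$. Block $j$ of $\mathcal X$ has diameter at most $2\rho_j$, so
$$r(m)\le4\sum_{j:\,n_j>m}\rho_j^2+8\sum_{j:\,n_j\le m}\rho_j^2\,e^{-\alpha^2h_jm/n_j}.\tag{7}$$

### 5.3 Within-level analysis

Draw $\theta\sim\pi$ and run a $(T,q)$-method. Put $Q=qT+1$. List the query points and then the output as $y_1,\dots,y_Q$, repeating the output if necessary. Steps at which the output is listed involve no sample.

Let $t_j$ be the first $t$ with $y_t\in B_j$, or $\infty$ if there is none. Let $m_i(t)$ count the distinct samples queried at a point of $B_i$ during the first $t$ steps. Define
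$$W_j(t)=\sum_{i=0}^{j-1}\alpha^{2(j-1-i)}m_i(t),\qquad E_j=\{t_j<\infty,\ W_j(t_j-1)\le(1-15\alpha)n_j\}.$$
The quantity $W_j$ counts the noisy copies of $\theta_j$ that the method has accessed, weighted by their quality. The event $E_j$ says that the method enters $B_j$ with too few of them.

**Lemma 3.** $\mathbb P(E_j)\le Q\,e^{-\alpha^2h_j/2}$.

*Proof.* Condition on the seed and on all variables belonging to blocks other than $j$. These are independent of $\theta_j$ and of the vectors $\sigma_{ij}(s)$, $i<j$, contained in the samples $z_s$.

*Truncation.* Run the method on the losses obtained from (6) by deleting all summands with $i\ge j$. These losses agree with the original ones outside the closed ball $B_j$. The two runs therefore agree up to and including the choice of $y_{t_j}$, and $E_j$ is the same event in both. From now on we use the truncated run.

The truncated losses depend on $\theta_j$ only through the vectors $\sigma_{ij}(s)$. The answer to a query of sample $s$ at $x$ involves $\sigma_{ij}(s)$ only if $x\in B_i$. We may thus draw $\sigma_{ij}(s)$ when sample $s$ is first queried in $B_i$.

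Let $\mathcal F_t$ be generated by $\theta_j$ and the vectors drawn in the first $t$ steps. The point $y_{t+1}$, and the set of vectors to be drawn at that step, are $\mathcal F_t$-measurable. So $S=\min\{t_j-1,Q\}$ is a stopping time, and $E_j\in\mathcal F_S$.

*A reference law.* Let $\mathbb Q$ be the law under which these vectors are instead drawn uniformly from $\{\pm d_j^{-1/2}\}^{d_j}$. Under $\mathbb Q$, the points $y_1,\dots,y_Q$ are independent of $\theta_j$. Distinct codewords are more than $1$ apart, so the balls $B_j$ for different values of $\theta_j$ are disjoint. Hence
$$\mathbb Q(E_j)\le Q/|\mathcal C_j|\le Qe^{-h_j}.\tag{8}$$

*Change of measure.* Let $\Lambda_t$ be the density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_t$. It has one factor for each vector drawn. By Lemma 5(b) and (5), the factor for $\sigma_{ij}(s)$ has conditional $(1+\alpha)$-th moment under $\mathbb Q$ at most $\exp(a\,\alpha^{2(j-1-i)})$, where
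$$a=\alpha(1+3\alpha)(1+10\alpha)h_j/n_j .$$
So $\Lambda_t^{1+\alpha}e^{-aW_j(t)}$ is a $\mathbb Q$-supermartingale starting at $1$. Since
$$(1+3\alpha)(1+10\alpha)(1-15\alpha)\le e^{-2\alpha}\le1-\alpha,$$
optional stopping gives $\mathbb E_{\mathbb Q}[\Lambda_S^{1+\alpha}\mathbf 1_{E_j}]\le e^{\alpha(1-\alpha)h_j}$. Hölder's inequality and (8) now yield
$$\mathbb P(E_j)=\mathbb E_{\mathbb Q}[\Lambda_S\mathbf 1_{E_j}]\le\big(e^{\alpha(1-\alpha)h_j}\big)^{\frac1{1+\alpha}}\big(Qe^{-h_j}\big)^{\frac\alpha{1+\alpha}}\le Qe^{-\alpha^2h_j/2}.\qquad∎$$

### 5.4 Between-level progress

**Lemma 4.** Let $M$ be a block index, and let $J\subset\{1,\dots,M\}$ satisfy $T+M\le(1-16\alpha)\sum_{j\in J}n_j$. With $\theta\sim\pi$, every $(T,q)$-method satisfies
$$\mathbb P\big(\|\hat x-x_\theta\|\le\rho_M/4\big)\le(qT+1)\sum_{j\in J}e^{-\alpha^2h_j/2}.$$

*Proof.* Suppose $\|\hat x-x_\theta\|\le\rho_M/4$. Then $\hat x\in B_M$, so $1=t_0\le t_1\le\dots\le t_M<\infty$.

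For $0\le k<M$, let $T_k$ count the visits that contain a step in $[t_k,t_{k+1})$. Visits are disjoint intervals of steps, so $\sum_kT_k\le T+M$. No query falls in $B_i$ before step $t_i$. Hence
$$m_i(t_j-1)\le T_i+\dots+T_{j-1}.$$
Summing with the weights in $W_j$ gives
$$\sum_{j=1}^MW_j(t_j-1)\le\sum_kT_k\sum_{i\le k}\sum_{j>k}\alpha^{2(k-i)}\alpha^{2(j-1-k)}\le\frac{T+M}{(1-\alpha^2)^2}\le(1+\alpha)(T+M).$$
The last quantity is at most $(1-15\alpha)\sum_{j\in J}n_j$. So $E_j$ occurs for some $j\in J$, and Lemma 3 completes the proof. ∎

### 5.5 Choice of parameters

Take $\alpha=\eta/20$ and $M=p+1$ blocks, with
$$n_j=n,\qquad d_j=\big\lceil16\alpha^{-4}\log(10MqT/\omega)\big\rceil .$$
Then $e^{-\alpha^2h_j/2}\le\omega/(10MqT)$. Part (a) is Lemma 1, and (7) gives $r(m)\le\omega$ for $m\ge n$.

For the rest of (b), note that $\nabla f(c_{j-1},z)=c_{j-1}-b^{j-1}$. One pass at $c_{j-1}$ therefore computes $\bar b_j$. By Lemma 2, with probability at least $1-\omega$, projecting $\bar b_j$ gives $\rho_j\theta_j$ for every $j$. On this event, successive passes starting at $c_0=0$ find $c_1,\dots,c_M=x^\star$.

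For (c), the hypotheses give $T\le(1-20\alpha)Mn$ and $M\le4\alpha Mn$. Lemma 4 applies with $J=\{1,\dots,M\}$, and its probability bound is at most $1/5$. The mean squared error averaged over $\pi$ is thus at least
$$\frac45\cdot\frac{\rho_M^2}{16}=\frac1{20}\Big(\frac{\alpha^{12}\zeta^2}n\Big)^p .$$
Since $\|x^\star\|^2\le5/4$, part (c) follows. ∎

## 6 Proofs of the remaining results

### 6.1 Proof of Theorem 2

We follow the epoch decomposition of [12]. Assume $r(n)<\infty$, since otherwise there is nothing to prove.

*Within an epoch.* Condition on $\bar x=\bar x_m$ and $g$. Let $y$ minimize $\tilde f+R$, where $\tilde f(x)=f(x)+\langle g-\nabla f(\bar x),x\rangle$. Then $y=\operatorname{prox}_{\lambda_kR}(y-\lambda_k\nabla\tilde f(y))$. Nonexpansiveness gives $\|x_{k+1}-y\|\le\|x_k-y-\lambda_k\Delta_k\|$, where
$$\Delta_k=[\nabla f(x_k,z)-\nabla f(y,z)]+[\nabla f(y,z)-\nabla f(\bar x,z)-\nabla f(y)+\nabla f(\bar x)].$$
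Put $e_k=\mathbb E\|x_k-y\|^2$. The second bracket is centered, so $\mathbb E\|\Delta_k\|^2\le2L^2e_k+2L^2e_0$. With $t=k+4\kappa^2$, strong convexity gives
$$e_{k+1}\le\Big(1-\frac4t+\frac{8\kappa^2}{t^2}\Big)e_k+\frac{8\kappa^2}{t^2}e_0\le\Big(1-\frac2t\Big)e_k+\frac{8\kappa^2}{t^2}e_0.$$
Since $(t-1)/t^2\le1/(t+1)$, induction shows $e_k\le8\kappa^2e_0/(k+4\kappa^2)$. Thus $e_K\le\nu^2e_0$, where $\nu=\sqrt{8\kappa^2/K}\le1/4$.

*Between epochs.* Write $\|\cdot\|_{L^2}$ for the root mean squared norm, and put $a_m=\|\bar x_m-x^\star\|_{L^2}$. Form $x_n^\star$ from the samples used in $g$.

The points $y$ and $x_n^\star$ minimize two linear tilts of $f+R$. Their distance is at most $1/\mu$ times the distance between the tilts. Given $\bar x_m$, the difference of the tilts is an average of $n$ independent centered vectors, each with second moment at most $L^2\|\bar x_m-x^\star\|^2$. Therefore
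$$\|y-x^\star\|_{L^2}\le\sqrt{r(n)}+\frac{\kappa}{\sqrt n}\,a_m\le\sqrt{r(n)}+\frac\nu{\sqrt8}\,a_m .$$
It follows that
$$a_{m+1}\le\nu a_m+(1+\nu)\|y-x^\star\|_{L^2}\le\tfrac54\sqrt{r(n)}+\tfrac32\nu\,a_m .$$
As $3\nu/2\le3/8$, iterating gives $a_{p+1}\le2\sqrt{r(n)}+(3\nu/2)^pa_1$. Squaring proves the theorem. ∎

### 6.2 Proof of Corollary 1

For the upper bound, apply Theorem 2 with $K=n$ and $p=\lceil\log(2/\varepsilon)/\log(n/(18\kappa^2))\rceil$. This uses $2pn$ samples and $3pn$ gradients.

For the lower bound, rescale the losses so that $\mu=1$. Apply Theorem 1 with $\eta=1/2$, $\zeta=\kappa-1$ and $p=\lfloor2T/n\rfloor$. Letting $\omega\to0$ shows that attainability requires
$$25\varepsilon\ge\big(c_{1/2}\kappa^2/(4n)\big)^p.$$
Since $\varepsilon\le1/100$, this forces both $p\ge1$ and $p\ge c\log(1/\varepsilon)/\log(n/\kappa^2)$. Finally, $T\ge pn/2$. ∎

### 6.3 Proof of Corollary 2

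Note that $\ell\ge1$ and $N/\ell=\kappa^2u\log u$.

(a) Take $p=\lceil6\ell\rceil$ and $K=n=\lfloor N/(2p)\rfloor$. Then $n\ge N/(15\ell)\ge128\kappa^2$, and
$$18\kappa^2/n\le270/(u\log u)\le u^{-1/2}.$$
The remainder in Theorem 2 is at most $2u^{-3\ell}=2N^{-3}\le N^{-2}$.

(b) Apply Theorem 1 with $\eta=1/2$, $\zeta=(\kappa-1)/2$, $T=N$, sample size $n_0=\lceil C_0N/\ell\rceil$ and $p=\lfloor2N/n_0\rfloor\le2\ell/C_0$. For $C_0\ge1$,
$$\log\frac{n_0}{c_{1/2}\zeta^2}\le\log\frac{32C_0u\log u}{c_{1/2}}\le\Big(2+\log\frac{32C_0}{c_{1/2}}\Big)\log u .$$
Choose $C_0$ so that the last parenthesis is at most $C_0/4$. Then $(c_{1/2}\zeta^2/n_0)^p\ge u^{-\ell/2}=N^{-1/2}$, which proves (b).

(c) Take the family in (b), for which $\alpha=1/40$, with $\omega=\kappa^{-2}$. Since $\zeta\ge40$, the number $\gamma=1-39/\zeta$ lies in $(0,1)$. Drop the constraint, and add the known convex function $\frac\zeta2\operatorname{dist}^2(x,\gamma\mathcal X)$ to every sample loss. Then A1–A3 hold with $\mu=1$ and $L=1+2\zeta=\kappa$.

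For any $b$, the minimizer of $\frac12\|x-b\|^2+\frac\zeta2\operatorname{dist}^2(x,\gamma\mathcal X)$ is
$$\frac{b+\zeta\,\Pi_{\gamma\mathcal X}(b)}{1+\zeta}.$$
For $b=x_\theta/\alpha$, Lemma 2 shows that this point is $x_\theta$, so the solution is unchanged. The new oracle can be simulated from the old one, so the lower bound is also unchanged.

For $b=\bar b$, the formula gives $x_m^\star$. We have $\mathbb E\|\bar b-\mathbb E\bar b\|^2\le\|b^\star\|^2/m\le5\alpha^{-4}n_0/m$. Together with Lemma 2, this gives, for $m\ge n_0$,
$$r(m)\le10\alpha^{-4}\zeta^{-2}+2\omega\le C/\kappa^2.\qquad∎$$

### 6.4 Proof of Theorem 3

Use the construction with infinitely many blocks, $\alpha=1/20$, $\zeta=1/2$ and $n_j=d_j=\lceil j\log(j+1)\rceil$. The set $\mathcal X$ is compact because $\sum_j\rho_j^2<\infty$. Lemma 1 gives the convexity and smoothness claims. For $j\ge2$,
$$\log(1/\rho_j)=\sum_{i=2}^j\log\big(2\alpha^{-6}\sqrt{n_i}\big)\asymp j\log j\asymp n_j.\tag{9}$$

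(a) By (9) and the geometric decay of $\rho_j$, the first sum in (7) is at most $Ce^{-cm}$. So is the second, because $h_j/n_j=\alpha^2/8$. Inequality (4) transfers the bound to the M-estimator.

(b) Put $M=\lceil10\sqrt{N/\log N}\rceil$ and $J=\{j:M/2<j\le M\}$. For large $N$,
$$\sum_{j\in J}n_j\ge\frac{M^2}4\log\frac M2\ge8N .$$
Since $1-16\alpha=1/5$, Lemma 4 applies with $T=N$ and gives
$$\mathbb P\big(\|\hat x_N-x_\theta\|\le\rho_M/4\big)\le\big(Ne^{\sqrt N}+1\big)M\,e^{-c\sqrt{N\log N}}.$$
These bounds are summable in $N$. So for $\pi$-almost every $\theta$, the corresponding probabilities given $\theta$ are summable, and eventually below $1/2$. From then on, the mean squared error is at least $\rho_M^2/32$. By (9), this is at least $e^{-C\sqrt{N\log N}}$.

(c) Apply Theorem 2 with $\kappa=3/2$, $K=n=\lceil\sqrt{N\log N}\rceil$ and $p=\lfloor N/(2n)\rfloor$. By (a), the error is at most $Ce^{-cn}+3(41/n)^p$. Both terms are $e^{-\Omega(\sqrt{N\log N})}$. ∎

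## 7 Discussion

The benchmark uses gradient noise at the solution, while a gradient method has to collect its gradients on the way there. Our examples show that this difference can force a new full batch at every scale of accuracy. For dimension-free guarantees of the form (3), the equal-sized epochs of VRPG are therefore optimal up to constants, once their number is tuned as in Corollary 1.

The lower bounds are black-box statements. They do not apply to estimators that can inspect an entire sample loss, and the dimension must grow logarithmically with the number of queries. The hard sample losses are also not quadratic, although their mean is in Theorems 1 and 3. Two questions remain open: the best remainder for quadratic sample losses, and the largest gap between one-pass methods and the M-estimator on a fixed finite-dimensional problem.

## References

1. A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory*, 2012.
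2. A. Agarwal, L. Bottou. A lower bound for the optimization of finite sums. *ICML*, 2015.
3. S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inform. Theory*, 1973.
4. Y. Arjevani, O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. *NeurIPS*, 2016.
5. D. Davis, D. Drusvyatskiy, L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.*, 2024.
6. J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.
7. D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
8. R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.
9. R. Hannah, Y. Liu, D. O'Connor, W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.
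10. L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
11. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
12. K. Khamaru. Stochastic optimization with constraints: A non-asymptotic instance-dependent analysis. arXiv:2404.00042, 2024.
13. C. J. Li, W. Mou, M. Wainwright, M. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022.
14. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
15. A. Shapiro, T. Homem-de-Mello. On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM J. Optim.*, 2000.
16. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
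17. L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 2014.
18. H. Yang, M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

## A Technical lemma

Both parts of the following lemma are standard.

**Lemma 5.** Let $0<\alpha\le1/20$, $d\ge1$, $h=\alpha^2d/8$ and $H=\{\pm d^{-1/2}\}^d$.

(a) There are $\lceil e^h\rceil$ points of $H$ with pairwise inner products at most $\alpha$.

(b) Let $0\le\beta\le\alpha$ and $v\in H$. Flip each coordinate of $v$ independently with probability $(1-\beta)/2$, and let $\xi$ be the density of the result with respect to the uniform law on $H$. Under the uniform law,
$$\mathbb E\,\xi^{1+\alpha}\le\exp\big(\alpha(1+3\alpha)\,d\beta^2/2\big).$$

*Proof.* (a) Draw the points independently and uniformly. There are at most $e^{2h}$ pairs. By Hoeffding's inequality, each pair has inner product above $\alpha$ with probability at most $e^{-\alpha^2d/2}=e^{-4h}$. The union bound is below one.

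(b) We have $\xi(\sigma)=\prod_k(1+\beta d\,v_k\sigma_k)$, and under the uniform law the numbers $d\,v_k\sigma_k$ are independent uniform signs. On $[-\alpha,\alpha]$, the second derivative of $t\mapsto(1+t)^{1+\alpha}$ is at most $\alpha(1+\alpha)/(1-\alpha)\le\alpha(1+3\alpha)$. Taylor's theorem gives
$$\tfrac12\big[(1+\beta)^{1+\alpha}+(1-\beta)^{1+\alpha}\big]\le1+\alpha(1+3\alpha)\beta^2/2 .$$
Raising this to the power $d$ proves the claim. ∎
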